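# Generalized Hearthstone with Only Vanilla Minions is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hearthstone positions in which both decks and both hands are empty and no minion has any card text. The game is generalized by enlarging the battlefield and removing the limits on numbers and turns. With numbers written in binary, deciding whether the current player has a forced win is EXPTIME-complete. This holds even if the number of minions is bounded by an absolute constant, which is larger than the actual game allows. With numbers written in unary and arbitrarily many minions, the problem is PSPACE-complete.

## 1 Introduction

*Hearthstone* is a digital collectible card game for two players. Each player has a hero and a row of minions, and tries to destroy the other hero. Thousands of cards modify the rules, but the underlying combat is simple: two minions fight, and each loses Health equal to the Attack of the other. A minion without card text is called *vanilla*.

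Hardness proofs for card games usually draw their power from card text. In 2017, Bosboom and Hoffmann [1] showed weak NP-hardness of mate-in-1 for Netrunner. Churchill, Biderman, and Herrick [3] embedded Turing machines in Magic: The Gathering. In 2026, undecidability results followed for Yu-Gi-Oh! [11] and Riftbound [4].

Combat itself was studied in 2010 by Furtak and Buro [5], who showed that their attrition game is PSPACE-hard and in EXPTIME. In that game, units fire simultaneously, and an input graph specifies who may attack whom. Vanilla Hearthstone has no such graph, since every minion may attack every opposing character.

For Hearthstone, Hoffmann, Lynch, and Winslow [8] proved in 2020 that winning in one turn is NP-hard. Their reduction for large battlefields needs only a weapon, vanilla minions, and minions with Taunt. In 2023, Zhang [16] proved that the two-player game with large ordered decks is PSPACE-hard, using many interacting cards and exponentially large Attack values. Zhang asked about large battlefields and about EXPTIME-hardness. He argued that simulating an exponentially long formula game would require cards that manipulate the decks.

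In this paper, we show that on a battlefield of sufficiently large constant size, with unbounded numbers and turns, Hearthstone is EXPTIME-hard without any card being played. Not even Taunt is needed. On an unbounded battlefield, PSPACE-hardness holds with polynomially bounded numbers. Both lower bounds are matched by upper bounds for vanilla positions.

## 2 Mechanism of Hearthstone

**Overview.** We call the friendly player Left (she) and the enemy player Right (he). A *round* is a turn of Left followed by a turn of Right. Decks and hands are empty and there are no weapons, so nothing is hidden or random.

**Minions.** Each minion is vanilla and has a positive Attack and a positive Health. In each of its owner's turns, including the first, it may attack one opposing minion or the opposing hero. Attacks are optional and may be made in any order. In a combat between minions, each takes damage equal to the Attack of the other. A minion that attacks a hero takes no damage. Damage is permanent, and a minion dies when its Health is at most zero.

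**Heroes.** Both heroes are Warriors. Once per turn, a Warrior may use the hero power Armor Up! to gain 2 Armor. We call Health plus Armor the *life* of a hero. A player loses when this number is at most zero.

**Fatigue.** Since the decks are empty, a hero takes $t$ damage at the start of its owner's $t$-th turn. Put
$$\varphi(t)=t(t+1)/2-2(t-1).$$
Just after the $t$-th Fatigue damage, the net loss from Fatigue and Armor Up! is at least $\varphi(t)$. Equality holds if the hero power was used in every earlier turn. We have $\varphi(1)=1$ and $\varphi(t)-\varphi(t-1)=t-2$, so $\varphi$ is nondecreasing for $t\ge1$.

**Generalizing.** We remove the limits on the number of minions, the size of numbers, and the number and duration of turns. The problem *Vanilla Hearthstone* is the following.

Instance: The lives of both heroes, and the Attack and Health of each minion of each player.

Question: Does Left have a forced win from the start of round 1?

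**Others.** Zhang [16] explains how to give a minion arbitrary Attack and Health, so the reader may picture every minion as an enchanted Wisp. Our theorems take the position as input and do not depend on how it arose.

## 3 Complexity of Hearthstone

### 3.1 Survival Game and Tally Game

We reduce from a game on counters, which we call the *survival game*.

Instance: A vector $x\in\mathbb N^c$, nonempty finite sets $U_1,U_2\subset\mathbb Z^c$ whose vectors have at most four nonzero entries, and an integer $L\ge1$.

Question: The current vector starts at $x$. In each of $L$ steps, Right names $b\in\{1,2\}$, and Left adds a vector from $U_b$ to the current vector. Can Left keep all coordinates nonnegative throughout?

The next lemma uses standard techniques. Control states are stored in coordinates as in the subtraction games of Larsson and Wästlund [9]. Gurvich and Vyalyi [7] proved exponential lower bounds for such games in a fixed dimension.

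**Lemma 1.**

(a) *The survival game is PSPACE-hard with numbers in unary.*

(b) *Let $p(n)\ge n$ be a polynomial. Every language decidable in time $2^{O(p(n))}$ reduces in polynomial time to the survival game with numbers in binary. In this reduction, $c,|U_1|,|U_2|$ are bounded by a constant depending only on the language, and all numbers are $2^{O(p(n))}$.*

*Proof.* A *program* is a directed multigraph without loops, with a start vertex and some counters. Each edge changes at most two counters by prescribed amounts and carries label 1, label 2, or both. Edges carry both labels unless we say otherwise.

Use one coordinate per counter and one per vertex. Initially the start vertex has value 1 and the other vertices have value 0. An edge with label $b$ contributes a vector to $U_b$. This vector changes the counters, subtracts 1 at the tail of the edge, and adds 1 at its head. To survive, Left must follow an edge that leaves the current vertex, has the label named by Right, and keeps the counters nonnegative.

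(a) Truth of quantified Boolean formulas in prenex conjunctive normal form is PSPACE-complete [15]. Take one counter per literal, initially zero. For each variable in order, use two parallel edges that increment the counters of its two literals. If the variable is universal, give one edge only label 1 and the other only label 2.

Then, for each clause in order, use one two-edge path per literal of the clause, all with the same endpoints. The path decrements the counter of that literal and then restores it. Let $L$ be the number of variables plus twice the number of clauses. Left wins exactly when the formula is true.

(b) By [2], $\mathrm{ASPACE}(p)=\mathrm{DTIME}(2^{O(p)})$. So the language is accepted by a one-tape alternating machine in space $O(p)$. We may assume that branching is binary and, by adding a step counter, that every branch halts within $2^{O(p)}$ steps.

Apply the usual counter simulation [10]. The parts of the tape to the left and right of the head are two integers in a fixed base. A head move multiplies one and divides the other by this base, using a third counter. The only counter instructions are "increment" and "decrement if positive, otherwise jump". All values are at most some $J=2^{O(p)}$, and each machine step takes $O(J)$ instructions.

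Give each counter a partner, and keep their sum equal to $J$. The zero branch of a test subtracts $J$ from the partner and restores it on a second edge. Thus Left can take exactly the correct branch. A universal choice of the machine uses one edge of each label. Accepting states lead into a cycle of two edges, and rejecting states have no outgoing edge.

Choose $L=2^{O(p)}$ larger than the number of edges traversed on any branch before it halts. Then Left wins exactly when the machine accepts. Only $x$, $J$, and $L$ depend on the input. ∎

The Health of a minion records the damage it has taken, but not the order in which the damage arrived. We therefore pass to a game whose winner depends only on final counts.

Given a survival game, let $N=2L+2$ and
$$\Sigma=\{g_1,g_2,z\}\cup\{(b,u): b\in\{1,2\},\ u\in U_b\}.$$
In the *tally game*, the players alternately extend a word, with Left moving first.

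- Left appends one symbol, either a blank or a letter of $\Sigma\setminus\{g_1,g_2\}$.
- Right appends nothing, or $g_1$, or $g_2$, or both in either order.

The length may not exceed $N$, and the game ends when it equals $N$. Let $n_j$ count the occurrences of $j\in\Sigma$, and put
$$\delta_b=n_{g_b}-n_z-\sum_{u\in U_b}n_{(b,u)},\qquad y=x+\sum_{(b,u)}n_{(b,u)}\,u.$$
Left wins if, at the end, $0\le\delta_1\le1$, $0\le\delta_2\le1$, and $y\ge0$.

Right will punish a false move by preserving its effect until the end. This idea is familiar from robot games [12].

**Lemma 2.** *If Left wins the survival game, she wins the tally game. Otherwise Right has a winning strategy in the tally game under which Left never moves at length $N-1$.*

*Proof.* Suppose Left wins the survival game. She opens with a blank, answers a pass with a blank, and answers two letters with $z$. She answers a single $g_b$ with the letter $(b,u)$ given by her survival strategy. This happens at most $L$ times, since $1+2(L+1)>N$. After each of her moves, $\delta_1=\delta_2=0$ and $y\ge0$. A final move of Right raises each $\delta_b$ by at most 1, so she wins.

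Now suppose Right wins the survival game. As long as he finds $\delta_1=\delta_2=0$ and $y\ge0$, he appends the letter $g_b$ given by his survival strategy. To keep $\delta_1=\delta_2=0$, Left must open with a blank and answer $g_b$ with some $(b,u)$. So after at most $L$ exchanges he finds the condition violated. The length is then odd and at most $N-1$. There are two cases.

(i) Some $\delta_b\ge1$. Right appends $g_b$ on every remaining move. By parity he writes the last letter. Each reply lowers $\delta_b$ by at most 1, so finally $\delta_b\ge2$.

(ii) Both $\delta_b\le0$. Right passes until the length is $N-1$. Left's symbols never raise either $\delta_b$, and every nonblank symbol lowers at least one. If now some $\delta_b<0$, Right appends $g_{3-b}$ and wins. Otherwise both were zero all along, so $y$ had a negative entry and Left has since written only blanks. Right appends $g_1$ and wins. ∎

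From now on, let $m=|\Sigma|$ and $r=c+4$, and write the winning condition as
$$\sum_{j\in\Sigma}\alpha_{ij}n_j\le\beta_i\qquad(1\le i\le r).\tag{1}$$
Here every $\beta_i\ge0$, and each letter has a nonzero coefficient in at most six inequalities. We write $\alpha^+=\max(\alpha,0)$ and $\alpha^-=\max(-\alpha,0)$.

### 3.2 Overview of the Reduction

Most enemy minions are *walls*, with one wall $V_j$ for each letter $j$. The lives of the heroes are chosen so that Left needs to destroy every wall in order to outlast Right.

One friendly minion, the *scribe*, plays the tally game. Left writes $j$ by attacking $V_j$ with it. Right writes $g_b$ by attacking the scribe with $V_{g_b}$, which damages that wall by the same amount. We call $V_{g_1}$ and $V_{g_2}$ the *guards*. An enemy *sentry* also attacks the scribe in every round, so that the scribe lasts for exactly $N$ symbols.

The other friendly minions are *workers*. An enemy *executioner* kills them one after another, which limits how often each can attack. The total damage available to Left equals the total Health of the walls. She must therefore divide her attacks among the walls without any waste, and this is possible exactly when (1) holds.

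The rules do not force Right to use his minions in this way. We will show that if the executioner attacks the scribe during the tally game, or kills the workers in another order, then Left gains enough extra damage to afford the waste.

**Bundles.** Take $R=m+r+2$ *resources*, named $\mathbf e$, $\mathbf o$, $\mathbf t_j$ for $j\in\Sigma$, and $\mathbf f_i$ for $1\le i\le r$. Identify them with the unit vectors of $\mathbb N^R$. A *bundle* is a vector in $\mathbb N^R$, and its *size* is the sum of its entries. Put
$$W=m+r+1,\qquad M=2m+r+2(W+1),$$
$$S=N+\sum_{i,j}|\alpha_{ij}|+\sum_i\beta_i,\qquad \mu=N(M+2)S+1,\qquad C=2\mu S.$$

There are $M$ workers, with the following bundles.

| Worker | Bundle |
|---|---|
| $P_j$, for $j\in\Sigma$ | $\mathbf e+\mathbf t_j+\sum_i\alpha_{ij}^+\mathbf f_i$ |
| $Q_j$, for $j\in\Sigma$ | $\mathbf t_j+\sum_i\alpha_{ij}^-\mathbf f_i$ |
| $F_i$, for $1\le i\le r$ | $\mathbf f_i$ |
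| $2(W+1)$ reserve workers | $S\mathbf o$ each |

Number the workers $1,\dots,M$ in any order. Let $\sigma_k$ be the size of the bundle of worker $k$, so $1\le\sigma_k\le S$. Put
$$h_k=Ck\sigma_k,\qquad T_k=h_1+\dots+h_k.$$
The number $T_k$ is the intended number of attacks of worker $k$. We write $T(F_i)$ for this number when the worker is $F_i$.

The scribe has bundle $\mathbf e$. There are $W$ walls: the $V_j$, walls $Y_1,\dots,Y_r$, and a wall $Z$. The bundles of $V_j$ and $Y_i$ are
$$\mathbf v_j=\mu\Big(\mathbf e+\mathbf t_j+\sum_i|\alpha_{ij}|\,\mathbf f_i\Big),\qquad
\mathbf y_i=\Big(T(F_i)-\beta_i-\mu\sum_j\alpha^-_{ij}\Big)\mathbf f_i .$$
Since every $T_k\ge C$, the coefficient in $\mathbf y_i$ is at least $N$. Each of these wall bundles has at most eight nonzero entries and size at most $T_M$.

**From bundles to numbers.** Let $B=2T_MR^{16}+1$ and $\Lambda=B^{16}$. The *weight* of a bundle $\mathbf x$ is
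$$w(\mathbf x)=\sum_{s=0}^{16}\Big(\sum_{\rho=1}^R \mathbf x_\rho\,\rho^s\Big)B^{16-s}.$$
Weight is additive. A single resource has weight between $\Lambda$ and $\Lambda/(1-R/B)$. Since $B\ge4RM$, a bundle $\mathbf x$ of size $\sigma$ satisfies
$$\sigma\Lambda\le w(\mathbf x)\le\Big(1+\frac1{2M}\Big)\sigma\Lambda.\tag{2}$$

The next lemma is the classical neighborliness of the moment curve [6]. A quadratic version of this encoding is used for Colonel Blotto games in [13].

**Lemma 3.** *Let $\mathbf x$ be a bundle of size at most $T_M$ with at most eight nonzero entries. No other bundle has the same weight.*

*Proof.* Suppose $w(\mathbf x')=w(\mathbf x)$. By (2), $\mathbf x'$ has size at most $2T_M$. So for both bundles the inner sums in the definition of $w$ are less than $B$, and they are the base-$B$ digits of the weight. Hence
$$\sum_\rho\mathbf x'_\rho\,\pi(\rho)=\sum_\rho\mathbf x_\rho\,\pi(\rho)$$
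for every polynomial $\pi$ of degree at most 16.

Let $I$ be the support of $\mathbf x$. The choice $\pi(\xi)=\prod_{\rho\in I}(\xi-\rho)^2$ shows that $\mathbf x'$ vanishes outside $I$. The Lagrange interpolation polynomials on $I$ then give $\mathbf x'=\mathbf x$. ∎

**The position.** Let $d=w(\mathbf e)$, and let $a_k$ be the weight of the bundle of worker $k$. Put
$$A=2S\Lambda,\qquad \Phi=Nd+\sum_k a_kT_k,\qquad E=\Phi+WA,$$
$$K=(W+3)E+1,\qquad H=2K^3,\qquad \Delta=(K^2+K)(H-1)+K^2.$$
By (2), we have $a_k\le A$ for all $k$, and $Nd\le A$. Also $N\le T_M\le\Phi<E<K$.

The friendly hero has life $\varphi(H)+\Delta+1$, and the enemy hero has life $\varphi(H)$. The initial battlefield is as follows.

| Owner | Minion | Attack | Health |
|---|---|---|---|
| Right | executioner | $K^2$ | $(M+2)AT_M+1$ |
| Right | sentry | $K$ | $(M+2)AT_M+1$ |
| Right | guards $V_{g_b}$ | $K$ | $w(\mathbf v_{g_b})$ |
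| Right | other walls $V_j$ | $1$ | $w(\mathbf v_j)$ |
| Right | walls $Y_i$ | $1$ | $w(\mathbf y_i)$ |
| Right | wall $Z$ | $1$ | $\Phi-\sum_jw(\mathbf v_j)-\sum_iw(\mathbf y_i)$ |
| Left | scribe | $d$ | $NK$ |
| Left | worker $k$ | $a_k$ | $h_kK^2$ |

The walls have total Health $\Phi$. We check below that the Health of $Z$ is positive.

There are $O(m+r)$ minions. Every number in the position is computable in polynomial time and is bounded by a fixed polynomial in $m+r+S$.

### 3.3 The Reduction in Detail

**Dividing the damage.** A *plan* distributes among the walls $N$ hits of the scribe, each worth $d$, and $T_k$ hits of each worker $k$, each worth $a_k$. Every wall must receive at least its Health. The *tally* of a plan is $(n_j)_{j\in\Sigma}$, where $n_j$ is the number of scribe hits on $V_j$.

**Lemma 4.** *The tally of every plan satisfies (1). Conversely, let $(n_j)$ be nonnegative integers with sum at most $N$ that satisfy (1). Then there is a plan with this tally in which:*

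- *the remaining scribe hits go to $Z$;*
- *each $F_i$ hits $Y_i$ at least $N$ times;*
- *every other worker hits $Z$ at least $N$ times.*

*Proof.* The hits are worth $\Phi$ in total, so in a plan each wall receives exactly its Health. By Lemma 3, the bundles of the hits on $V_j$ sum to $\mathbf v_j$, and those on $Y_i$ sum to $\mathbf y_i$.

It follows that only $F_i$ hits $Y_i$, and that only the scribe, $P_j$, $Q_j$, and the workers $F_i$ hit $V_j$. Comparing coefficients of $\mathbf e$ shows that $P_j$ hits $V_j$ exactly $\mu-n_j$ times. Comparing coefficients of $\mathbf t_j$ shows that $Q_j$ hits it $n_j$ times. The number of hits of $F_i$ on $V_j$ is therefore
$$\mu|\alpha_{ij}|-(\mu-n_j)\alpha^+_{ij}-n_j\alpha^-_{ij}=\alpha_{ij}n_j+\mu\alpha^-_{ij}.$$
Adding the hits on $Y_i$, the number of hits of $F_i$ on walls other than $Z$ is
$$T(F_i)-\beta_i+\sum_j\alpha_{ij}n_j.$$
This is at most $T(F_i)$, which gives (1).

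Conversely, assign these numbers of hits to the $V_j$ and the $Y_i$. They are nonnegative, since $0\le n_j\le\mu$. By (1), each $F_i$ has enough hits. Every other worker uses at most $\mu$ hits and has at least $C-\mu\ge N$ left. Send all remaining hits to $Z$, which then receives exactly its Health. ∎

The zero tally satisfies (1), so this construction also shows that $Z$ has positive Health.

**The strategy of Right.**

**Lemma 5.** *If Right wins the survival game, he has a forced win in the position.*

*Proof.* Call a turn of Left *proper* if the scribe attacks a wall of Attack 1. Right reads such a turn as the letter $j$ if the wall is $V_j$, and as a blank otherwise. In every turn he uses Armor Up! and makes only the following attacks.

1. The executioner attacks the living worker of least index, if there is one.
2. The sentry attacks the scribe, if it is alive.
3. If the scribe is still alive and all of Left's turns have been proper, he makes the move given by Lemma 2. He writes $g_b$ by attacking the scribe with $V_{g_b}$.
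4. If Left had no minions at the start of the turn, all his minions attack her hero.

In one round, an enemy minion takes part in at most $M+2$ combats, each costing it at most $A$. So the sentry and the executioner survive the first $T_M$ rounds. The guards have Health at least $2\mu\Lambda>N(M+2)A$, so they survive the first $N$ rounds.

Consequently the strategy can be carried out. The scribe is dead by the end of round $N$, and worker $k$ is dead by the end of round $T_k$. In particular, Left deals at most $\Phi$ damage to the enemy hero.

Let $\ell$ count the combats so far between the scribe and a wall. Let $\omega$ count the combats so far between the scribe and a minion of Attack at least $K$. While the scribe lives, $\omega\le N-1$.

A combat with a guard raises both counts. A combat with any other wall occurs only in a proper turn, and the sentry attacks before the scribe can fight anything else. Hence $\ell\le\omega\le N-1$ just before every combat with a wall, and at the start of each turn of Left in which the scribe lives. So the scribe fights walls at most $N$ times.

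Suppose that Left destroys all walls. Walls are damaged only by attacks of workers and by combats with the scribe. Their total Health is $\Phi$, so the scribe fights walls exactly $N$ times, and the hits on the walls form a plan.

We claim that every turn of Left that starts with a living scribe is proper. Otherwise consider the first improper one. At its start, $\ell$ is the length of the simulated word and Left is to move, so $\ell\le N-2$ by Lemma 2. After this turn, $\ell\le N-1$, and still $\ell\le\omega$. If the scribe is alive, the sentry now raises $\omega$. Therefore $\ell\le\omega-1\le N-2$ just before every later combat with a wall. The scribe fights walls at most $N-1$ times, a contradiction.

Thus the $N$ combats spell a complete play of the tally game in which Right follows his winning strategy. Its tally violates (1), contrary to Lemma 4. So some wall outlives all of Left's minions.

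If the game lasts long enough, the friendly hero takes at least $K^2+K+1$ damage in each of the rounds $E+1,\dots,H-1$. Since $E\le K-1$ and $H=2K^3$,
$$(K^2+K+1)(H-1-E)\ \ge\ (K^2+K)(H-1)+K^3\ \ge\ \Delta+1.$$
So Left dies no later than the start of her $H$-th turn. Until then, Right has life at least
$$\varphi(H)-\varphi(H-1)-\Phi=H-2-\Phi>0.\qquad∎$$

**The strategy of Left.** Here we must handle every possible use of the enemy minions. The main estimate is the exchange argument behind Smith's scheduling rule [14]. Furtak and Buro [5] derive a similar optimal order of targets for one unit fighting many.

**Lemma 6.** *If Left wins the survival game, she has a forced win in the position.*

*Proof.* Left uses Armor Up! in every turn and attacks only walls.

While the scribe lives and the simulated word is shorter than $N$, she follows her winning strategy in the tally game. The scribe attacks $V_j$ to write $j$, and $Z$ to write a blank. If that wall is already dead, she records the symbol without attacking. She records each attack of $V_{g_b}$ on the scribe as $g_b$, as long as the word is shorter than $N$. Each guard attacks at most once per turn, so these are legal moves of Right in the tally game.

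In turns $1,\dots,N$, she assigns each $F_i$ to $Y_i$ and every other worker to $Z$. If the word has length $N$ at the end of round $N$, its tally satisfies (1). In that case she takes the plan from Lemma 4 and assigns the remaining hits of worker $k$ to turns $N+1,\dots,T_k$.

In every turn, each living worker attacks its assigned wall. If it has no assignment, or the assigned wall is dead, it attacks any living wall.

In the first $E$ rounds, the enemy minions deal at most $(K^2+K+WK)E\le\Delta$ damage to her hero, so she does not lose in these rounds. We claim that all walls are dead at the end of round $E$, unless she has already won. Suppose instead that some wall is then alive.

In the first $E$ rounds, a friendly minion takes part in at most $(W+3)E<K$ combats. So a worker takes less than $K^2$ damage in total from minions other than the executioner. Within these rounds, worker $k$ therefore dies exactly when the executioner attacks it for the $h_k$-th time.

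In each of these rounds, every living worker hits a living wall. The worker hits on any one wall total less than its initial Health plus $A$. So all worker hits together total less than $\Phi+WA=E$. In particular, no worker survives all $E$ rounds.

Let $\tau_k$ be the round in which worker $k$ dies. The $\tau_k$ are distinct, and worker $k$ attacks exactly $\tau_k$ times. Since $Nd\le A$, we obtain
$$\sum_k a_k(\tau_k-T_k)<Nd+WA\le(W+1)A.\tag{3}$$

Let $\theta=1$ if the executioner attacks the scribe during the first $N$ rounds, and let $\theta=0$ otherwise. The executioner attacks at most once per round, and $\tau_k\ge h_k\ge N$. Hence
$$\tau_k\ge\theta+\sum_{l:\ \tau_l\le\tau_k}h_l.$$
Subtracting $T_k$, multiplying by $a_k$, and summing gives
$$\sum_k a_k(\tau_k-T_k)\ \ge\ \theta\sum_ka_k+\sum_{k<l,\ \tau_l<\tau_k}(a_kh_l-a_lh_k).\tag{4}$$

The reserve workers alone give $\sum_ka_k\ge2(W+1)S\Lambda=(W+1)A$. For $k<l$, inequality (2) gives
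$$a_kh_l-a_lh_k\ \ge\ C\sigma_k\sigma_l\Lambda\Big(l-k-\frac{k}{2M}\Big)\ \ge\ \frac{C\Lambda}{2}=\mu S\Lambda\ \ge\ (W+1)A.$$
Comparing (3) with (4), we conclude that $\theta=0$ and $\tau_1<\dots<\tau_M$. In particular, $\tau_k\ge T_k$ for every $k$.

Now consider the start of one of Left's first $N$ turns, and suppose the word has length $\ell<N$. Inductively, she has written a symbol in each earlier turn. So the sentry and the guards have together attacked the scribe at most $\ell$ times. The executioner has not attacked it, and all other damage to it is less than $K$. Its total damage is less than $(\ell+1)K\le NK$, so it is alive and she writes another symbol.

The word is therefore complete by the end of round $N$. Since $\tau_k\ge T_k$, every hit of the resulting plan is delivered unless its target is already dead. The surviving wall thus receives at least its Health, a contradiction. This proves the claim.

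In his first $H-1$ turns, Right deals at most $(K^2+K)(H-1)$ damage to the friendly hero with the executioner and the sentry. With the walls he deals at most $WKE<K^2$. The total is at most $\Delta$, so Left survives her $H$-th turn if the game gets that far. Right dies of Fatigue no later than the start of his $H$-th turn. ∎

**Upper bounds.** Consider any vanilla position with $\kappa$ minions and largest number $X$. Since $\varphi(X+1)\ge X$, the game lasts at most $X+1$ rounds. No life ever exceeds $X+1$.

A state consists of the round, the current player, the two lives, the Health of each minion, and the actions already used in the current turn. There are at most $(2X+2)^{\kappa+O(1)}$ states, and they form an acyclic graph. Backward induction decides the game in time $(2X)^{O(\kappa+1)}$. Every play has $O((\kappa+1)X)$ actions, so depth-first search decides the game in space polynomial in $\kappa+X$.

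We can now state the results.

**Theorem 1.** *Vanilla Hearthstone with numbers in binary is EXPTIME-complete. Moreover, there are constants $\kappa_0$ and $\varepsilon>0$ such that, on positions with at most $\kappa_0$ minions:*

(a) *the problem is still EXPTIME-complete;*

(b) *no deterministic Turing machine decides it in time $O(X^\varepsilon)$, where $X$ is the largest number in the position.*

*Proof.* Membership in EXPTIME was shown above. For hardness, apply Lemma 1(b) to an EXPTIME-complete language, and then apply Lemmas 5 and 6. Both $m$ and $r$ are bounded by constants, and hence so is the number of minions.

For (b), the time hierarchy theorem gives a language decidable in time $O(4^n)$ but not in time $O(2^n)$. Apply the same reduction with $p(n)=n$. It produces positions with boundedly many minions and $X=O(2^{\gamma n})$ for a constant $\gamma$. Take $\varepsilon=1/\gamma$, and take $\kappa_0$ large enough for both reductions. ∎

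**Theorem 2.** *Vanilla Hearthstone with numbers in unary is PSPACE-complete. If the number of minions is also bounded by a constant, it is in P.*

*Proof.* Both upper bounds were shown above. Hardness follows from Lemma 1(a) and Lemmas 5 and 6, because every number in the position is polynomial in $m+r+S$. ∎

## 4 Comments

The two theorems give the following picture for vanilla positions.

| | At most $\kappa_0$ minions | Arbitrarily many minions |
|---|---|---|
| Numbers in unary | in P | PSPACE-complete |
| Numbers in binary | EXPTIME-complete | EXPTIME-complete |

Thus large Health and Armor values suffice to support an exponentially long simulation, with no manipulation of decks. Any lower bound beyond EXPTIME-hardness must use some mechanism outside Section 2.

We have not computed $\kappa_0$, and the construction needs more than seven minions per side. Our results therefore do not imply Zhang's theorem, which keeps the actual battlefield and enlarges the decks. The main remaining question is the complexity of Vanilla Hearthstone with binary numbers and seven minions per side.

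## References

[1] J. Bosboom and M. Hoffmann. Netrunner mate-in-1 or -2 is weakly NP-hard. arXiv:1710.05121, 2017.

[2] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1):114–133, 1981.

[3] A. Churchill, S. Biderman, and A. Herrick. Magic: The Gathering is Turing complete. *FUN 2021*, LIPIcs 157, 9:1–9:19.

[4] N. Dalaklis and B. Fields. Riftbound is Turing complete. arXiv:2609.33839, 2026.

[5] T. Furtak and M. Buro. On the complexity of two-player attrition games played on graphs. *AIIDE*, 2010.

[6] D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7:225–232, 1963.

[7] V. Gurvich and M. Vyalyi. Computational hardness of multidimensional subtraction games. arXiv:2001.03962, 2020.

[8] M. Hoffmann, J. Lynch, and A. Winslow. Mad science is provably hard: Puzzles in Hearthstone's Boomsday Lab are NP-hard. arXiv:2010.08862, 2020.

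[9] U. Larsson and J. Wästlund. From heaps of matches to the limits of computability. *Electronic Journal of Combinatorics* 20(3), 2013.

[10] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[11] O. Nicolosi, F. Pisciotta, and L. Bresolin. Deciding winning strategies in Yu-Gi-Oh! TCG is hard. arXiv:2603.02863, 2026.

[12] R. Niskanen, I. Potapov, and J. Reichert. Undecidability of two-dimensional robot games. arXiv:1604.08779, 2016.

[13] V. Pollatos and A. Kontogiannis. The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956, 2026.

[14] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3:59–66, 1956.

[15] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1–9, 1973.

[16] Z. Zhang. Perfect information Hearthstone is PSPACE-hard. arXiv:2305.12731, 2023.
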